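# The cost of sampling prices under a saving/borrowing spread when the volatility is U-shaped in the hidden drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the partial information model of Xiong and Yang in the following case. The appreciation rate is a scalar diffusion with bounded drift and constant noise coefficients. The volatility is a smooth U-shaped function of this rate alone, with a nondegenerate minimum at which the first nonzero odd derivative has order $2k+1$. Continuous prices then reveal the appreciation rate. We find the exact order of the expected logarithmic utility lost by an investor who records $n$ equally spaced prices per unit time. If the price and the rate have uncorrelated noises, the order is $n^{-3/(8k+2)}$, generically $n^{-3/10}$. For a fixed nonzero, imperfect correlation it is $n^{-1/2}\log n$. There is one exception: if the minimum lies strictly inside the region where the investor neither borrows nor saves, both orders fall to $n^{-1/2}$.

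*Key words and phrases.* Investment, partial information, nonlinear filtering, discrete observation, lower bound, coupling.

## 1 Introduction

Portfolio selection in continuous time goes back to Merton [8]. With full information and a borrowing rate above the saving rate, the logarithmic problem is solved in Cvitanić and Karatzas [3]. Xiong and Yang [13] treated an investor who sees only the stock price, and they allowed the volatility to depend on the hidden appreciation rate. Their optimal strategy is an explicit function of the filter and of the volatility, which is read from the quadratic variation of the price.

Finitely many prices do not determine a quadratic variation. Krishnamurthy, Leoff and Sass [7] stressed the resulting gap between continuous and discrete observation in regime switching models. The *aim* of this article is to measure that gap in the model of [13]: how close to the optimal value can any strategy come with $n$ prices per unit time?

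A natural guess is $n^{-1/2}$, the order of the squared error in filtering a diffusive volatility (Nelson and Foster [9]). But if the volatility is high in both booms and slumps, it leaves two candidates for the appreciation rate. For continuous observation, Crisan, Kouritzin and Xiong [2] showed that the filter is carried by such level sets. For small additive noise, Fleming and Pardoux [4] gave tests that select the branch while the signal avoids the critical points, and Picard [10] used the quadratic variation of the observed function for this purpose. We show that the passages near the critical point govern the total error, and we find its order. We know of no earlier matching bounds for these passages.

Suppose that the price and its appreciation rate satisfy

$$dS_t=\mu_tS_t\,dt+\sigma(\mu_t)S_t\,dW^1_t,\qquad d\mu_t=b_1\,dW^1_t+b_2\,dW^2_t+c(\mu_t)\,dt. \tag{1.1}$$

Here $W^1,W^2$ are independent Brownian motions with filtration $(\mathcal F_t)$, the values $S_0>0$ and $\mu_0$ are deterministic, $b_1\in[-1,1]$ and $b_2>0$ are constants, and $c$ is bounded and Lipschitz. We assume throughout:

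**(A)** The function $\sigma$ is positive and $C^\infty$, with $\sigma'$ and $\sigma''$ bounded. There are $\mu_*\ne\mu_0$ and $c_0>0$ such that $\sigma'(\mu_*+z)\operatorname{sgn}z\ge c_0\min(|z|,1)$ for all $z$.

**(B)** Some odd derivative of $\sigma$ at $\mu_*$ is nonzero. The first one has order $2k+1$, where $k\ge1$.

The generic case is $k=1$. For every $k$ and $\sigma_*>0$, an analytic example is

$$\sigma(\mu_*+z)=\sigma_*\sqrt{1+z^2}+a z^{2k+1}e^{-z^2},\qquad a\neq0\text{ small}. \tag{1.2}$$

The saving and borrowing rates are constants $r\le R$. The investor holds a proportion $\xi_t$ of her wealth in the stock. Borrowing and saving at the same time cannot help her, so

$$\frac{dX_t}{X_t}=\xi_t\frac{dS_t}{S_t}+r(1-\xi_t)^+dt-R(\xi_t-1)^+dt .$$

Let $(\mathcal G_t)$ be the completed filtration of $S$. Let $\mathcal G^n_t$ be generated by $S_t$ and the prices at the *grid times* $j/n\le t$.

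**Definition 1.1.** *A strategy $\xi$ is* admissible *if it is $(\mathcal G_t)$-progressive and $\mathbb E\int_0^T\xi_t^2\sigma(\mu_t)^2dt<\infty$. It is* $n$-sampled *if, in addition, each $\xi_t$ is $\mathcal G^n_t$-measurable.*

The quantity of interest is

$$L_n=\sup_{\text{admissible}}\mathbb E\log X_T-\sup_{n\text{-sampled}}\mathbb E\log X_T .$$

We prove that $L_n$ has order $n^{-1/2}$ if $r<\mu_*-\sigma(\mu_*)^2<R$. In every other case its order is

$$\Psi_n=\frac{\log n}{\sqrt n}+\min\Big\{n^{-3/(8k+2)},\ \frac1{b_1^2\sqrt n}\Big\}, \tag{1.3}$$

where $1/0=\infty$. All constants, including those implied by $\lesssim$ and $\asymp$, may depend on $\sigma,c,b_2,\mu_0,r,R,T$, but not on $n$ or $b_1$. The estimates hold for $n\ge n_0$, with $n_0$ independent of $b_1$.

Here is the reason for (1.3). The rate spends a total time of order $x$ at distance about $x$ from $\mu_*$, in visits of length $x^2$. During one visit, the leverage effect and the volatility of the volatility supply information of order $\sqrt n\,x^3(b_1^2+x^{4k-2})$ about the branch. At the scale where this information is of order one, the confusion of the branches costs $x^3$.

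Section 2 states the filtering result and proves its upper bound. Section 3 proves the lower bound and treats additive white noise. Section 4 determines the utility loss and the effect of the spread.

## 2 Filtering from sampled prices

**Theorem 2.1.** *Under (A) and (B), $\mu_t$ is $\mathcal G_t$-measurable for every $t\le T$, and*

$$\int_0^T\mathbb E\big(\mu_t-\mathbb E(\mu_t|\mathcal G^n_t)\big)^2dt\asymp\Psi_n .$$

The proof occupies this section and the next. Put

$$Z=\mu-\mu_*,\quad Y=\log S,\quad B=b_1W^1+b_2W^2,\quad \beta^2=b_1^2+b_2^2,\quad s(z)=\sigma(\mu_*+z),\quad h=s^2 .$$

Let $\varepsilon=n^{-1/2}$ and $w=\min\{\varepsilon^{1/(4k+1)},(\varepsilon/b_1^2)^{1/3}\}$. Then

$$\Psi_n=\varepsilon\log n+w^3,\qquad w^3\max(b_1^2,w^{4k-2})=\varepsilon,\qquad \varepsilon^{1/3}\le w\le\varepsilon^{1/(4k+1)}. \tag{2.1}$$

By (A), we have $s'(0)=0<s''(0)$, $s(z)\asymp1+|z|$ and $|h''(z)|\lesssim1+|z|$. Moreover,

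$$h'(z)/z\asymp1,\qquad |s(z)-s(y)|\lesssim\min(1,|z|+|y|)\,|z-y|. \tag{2.2}$$

The map $\phi(z)=\operatorname{sgn}(z)\sqrt{s(z)-s(0)}$ is a smooth diffeomorphism of $\mathbb R$. Hence $J=\phi^{-1}(-\phi)$ is smooth, exchanges the two half-lines, and satisfies $s\circ J=s$ and $J'(0)=-1$. Differentiating $s\circ J=s$ and using (A) shows that $J'$ and $J''$ are bounded.

By (B), $s(J(z))-s(-z)=s(z)-s(-z)$ vanishes at $0$ to order exactly $2k+1$. By the mean value theorem, $J(z)+z$ vanishes to order exactly $2k$. Since $h'=(h'\circ J)J'$, there is $a_1\ne0$ such that

$$|1+J'(z)|\lesssim|z|^{2k-1}\ \text{ on }\mathbb R,\qquad h'(z)^2-h'(J(z))^2\sim a_1z^{2k+1}\ \text{ as }z\to0. \tag{2.3}$$

We use Aronson's bounds [1] for the transition density of a Brownian motion with bounded drift:

$$C^{-1}t^{-1/2}e^{-C(z-y)^2/t}\le p_t(y,z)\le Ct^{-1/2}e^{-(z-y)^2/(Ct)},\qquad 0<t\le T. \tag{2.4}$$

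As $Z_0\neq0$, they give $P(|Z_t|\le x)\lesssim x$ for all $x>0$ and $t\le T$.

Fix a scale $x\in[\varepsilon^{1/3},1]$ and times $v\le t\le T$ with $t-v\le13x^2$. For a random variable $K$ and a number $a>0$, write $K=\mathcal O(a)$ if

$$\mathbb E(|K|^p|\mathcal F_v)\le C_p\,a^p(1+|Z_v|/x)^{C_p}\quad\text{for every }p\ge2,$$

with constants independent of the scale and of the times involved. This notation respects sums, products and averages. By Burkholder's inequality, an average of $N$ martingale differences after time $v$, each $\mathcal O(a)$, is $\mathcal O(aN^{-1/2})$. For $v\le u<u'\le t$ we have $Z_u=\mathcal O(x)$ and $Z_{u'}-Z_u=\mathcal O(\sqrt{u'-u})$. Also,

$$K=\mathcal O(a)\quad\Longrightarrow\quad\mathbb E\big[|K|^p;\,|Z_t|\le x\big]\le C_p\,a^px. \tag{2.5}$$

Indeed, $P(|Z_t|\le x\,|\,\mathcal F_v)\le C_q(1+|Z_v|/x)^{-q}$ for every $q$. The conditional Cauchy–Schwarz inequality therefore bounds the expectation by $C_pa^p\,\mathbb E(1+|Z_v|/x)^{-2}$, and this last mean is $\lesssim x$.

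At scale $x$ we use blocks of $\nu=\lceil1/(\varepsilon x)\rceil$ returns. Their length $\tau=\nu/n$ satisfies $\varepsilon\le\varepsilon/x\le\tau\le2\varepsilon/x\le2x^2$. For a grid time $u$, let

$$H(u)=\frac1\tau\sum_{j=0}^{\nu-1}\big(Y_{u+(j+1)/n}-Y_{u+j/n}\big)^2 .$$

If $0\le i\le3$ and $[u,u+(i+1)\tau]\subset[v,t]$, then

$$H(u+i\tau)=h(Z_u)+h'(Z_u)A_i+h(Z_u)\Gamma_i+\mathcal O(\tau). \tag{2.6}$$

Here $A_i$ and $\Gamma_i$ are the averages, over the grid times $u'\in[u+i\tau,u+(i+1)\tau)$, of $B_{u'}-B_u$ and of $\chi_{u'}=n(W^1_{u'+1/n}-W^1_{u'})^2-1$ respectively.

To verify (2.6), note that

$$n(Y_{u'+1/n}-Y_{u'})^2=h(Z_{u'})(1+\chi_{u'})+\mathcal O(\varepsilon),$$

$$h(Z_{u'})=h(Z_u)+h'(Z_u)(B_{u'}-B_u)+\mathcal O(\tau).$$

The martingale differences $(h(Z_{u'})-h(Z_u))\chi_{u'}$ have average $\mathcal O(\sqrt{\tau/\nu})=\mathcal O(\varepsilon)$, and (2.6) follows. Since $\nu^{-1/2}\le x\sqrt\tau$, each of the last three terms of (2.6) is $\mathcal O(x\sqrt\tau)$.

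**Lemma 2.2.** *For $t\le T$ and $\varepsilon^{1/3}\le x\le1$ there is a $\mathcal G^n_t$-measurable $\hat h_{t,x}$ such that, for all $p\ge2$,*

$$\mathbb E\big[|\hat h_{t,x}-h(Z_t)|^p;\,|Z_t|\le x\big]\le C_p\,x(\varepsilon x)^{p/2},\qquad \mathbb E|\hat h_{t,1}-h(Z_t)|^p\le C_p\,\varepsilon^{p/2}.$$

Proof: If $t\ge\tau$, let $v$ be the last grid time not exceeding $t-\tau$, and take $\hat h_{t,x}=H(v)$. Otherwise take $v=0$ and $\hat h_{t,x}=h(Z_0)$. In both cases the error is $\mathcal O(x\sqrt\tau)=\mathcal O(\sqrt{\varepsilon x})$. The first bound is then (2.5). The second follows because $Z_v$ has bounded moments. $\square$

Next we test the branch. The statistics are local variants of the estimators of volatility of volatility and of leverage in Vetter [11] and Wang and Mykland [12].

**Lemma 2.3.** *There is $\delta_0>0$ with the following property. For $t\le T$ and $w\le x\le\delta_0$ there is a $\mathcal G^n_t$-measurable sign $\hat e_{t,x}$ such that, for all $p\ge1$,*

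$$P\big(\hat e_{t,x}\ne\operatorname{sgn}Z_t,\ x/4\le|Z_t|\le x\big)\le C_p\,x(w/x)^p .$$

Proof: Take $\delta_0\le\min(1,|Z_0|)/2$ and $N=\lceil w^2/\tau\rceil$. Since $\tau\le2w^2$, we have $w^2\le N\tau\le3w^2$. If $t<4N\tau$, then $P(|Z_t|\le x)\le C_pw^{p+1}$ and any sign will do.

Otherwise let $v$ be the last grid time not exceeding $t-4N\tau$, so that $t-v\le13w^2$. Write $\operatorname{av}$ for the average over $u=v+4j\tau$, $0\le j<N$. Choose a Lipschitz function $\psi$ on $\mathbb R$ with $\psi(h(z))=h'(z)^2$ for $0\le z\le1$. This is possible because the required derivative is $2h''(z)$. Define

$$Q=\operatorname{av}\Big[\tau^{-1}\big(H(u+3\tau)-H(u)\big)\big(H(u+2\tau)-H(u+\tau)\big)-\beta^2\psi(H(u))\Big],$$

$$\Lambda=\operatorname{av}\Big[\tau^{-1}\big(H(u+3\tau)-H(u)\big)\big(Y_{u+2\tau}-Y_{u+\tau}\big)\Big].$$

The variables $A_i,\Gamma_i$ are jointly independent of $\mathcal F_u$. The $\Gamma_i$ are centered and mutually independent. Being even functionals of the Brownian increments, they are uncorrelated with the linear ones. Further, $A_3-A_0$ is a Wiener integral against $B$ whose integrand equals one on $[u+\tau,u+3\tau]$. Thus

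$$\mathbb E(A_3-A_0)(A_2-A_1)=\beta^2\tau,\qquad \mathbb E(A_3-A_0)(W^1_{u+2\tau}-W^1_{u+\tau})=b_1\tau .$$

Insert (2.6) and $Y_{u+2\tau}-Y_{u+\tau}=s(Z_u)(W^1_{u+2\tau}-W^1_{u+\tau})+\mathcal O(\tau)$, and put $q=\beta^2((h')^2-\psi\circ h)$. Each summand of $Q$ becomes $q(Z_u)$, plus a martingale difference $\mathcal O(x^2)$, plus a remainder $\mathcal O(x\sqrt\tau)$. Each summand of $\Lambda$ becomes $b_1(sh')(Z_u)$, plus a martingale difference $\mathcal O(x)$, plus a remainder $\mathcal O(\sqrt\tau)$. As $\sqrt\tau\lesssim xN^{-1/2}$, we obtain

$$Q=\operatorname{av}q(Z_u)+\mathcal O(x^2N^{-1/2}),\qquad \Lambda=b_1\operatorname{av}(sh')(Z_u)+\mathcal O(xN^{-1/2}). \tag{2.7}$$

The variable $\sup_{v\le u\le t}|Z_u-Z_t|$ is $\mathcal O(w)$. By (2.5) we may discard the event that it exceeds $x/8$. On the remaining part of $\{x/4\le|Z_t|\le x\}$, every $Z_u$ has the sign of $Z_t$ and modulus in $[x/8,2x]$.

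If $b_1^2\ge w^{4k-2}$, take $\hat e_{t,x}=\operatorname{sgn}(b_1\Lambda)$. By (2.2), an error forces the last term of $\Lambda$ in (2.7) to have modulus $\gtrsim|b_1|x$.

If $b_1^2<w^{4k-2}$, use $Q$. The function $q$ vanishes on $[0,1]$. By (2.3), for small $\delta_0$ and some $c_1>0$, it has constant sign and modulus above $2c_1x^{2k+1}$ on $[-2x,-x/8]$. Take $\hat e_{t,x}=-1$ exactly when $|Q|>c_1x^{2k+1}$. An error forces the last term of $Q$ in (2.7) to have modulus at least $c_1x^{2k+1}$.

By (2.1), $N\max(b_1^2,w^{4k-2})\ge x/(2w)$. So in either case an error forces a variable that is $\mathcal O(\sqrt{w/x})$ to exceed a positive constant. Markov's inequality and (2.5) finish the proof. $\square$

To combine the scales we use the standard device of an independent draw from the posterior. Fix $t$. On an extension of the probability space, draw a path $(Z^\circ_u)_{u\le t}$ from the conditional law of $(Z_u)_{u\le t}$ given $\mathcal G^n_t$, conditionally independently of $Z$. The two paths have the same joint law with the data. Hence Lemmas 2.2 and 2.3 hold for $Z^\circ$ *with the same statistics*, at time $t$ and at all earlier grid times. Put $\Xi_u=\max(|Z_u|,|Z^\circ_u|)$.

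**Lemma 2.4.** *For each sufficiently small fixed $\delta>0$, uniformly in $t\le T$,*

$$\mathbb E\big[(Z_t-Z^\circ_t)^2;\,\Xi_t\le\delta\big]\lesssim\Psi_n, \tag{2.8}$$

$$\mathbb E\big(h(Z_t)-h(Z^\circ_t)\big)^2+\mathbb E\big[(Z_t-Z^\circ_t)^2;\,\Xi_t>\delta\big]\lesssim\varepsilon. \tag{2.9}$$

Proof: By (2.2),

$$|h(z)-h(y)|\gtrsim\max(|z|,|y|)\,|z-y|\qquad\text{if }zy\ge0. \tag{2.10}$$

For small $\delta\le\delta_0$, Taylor's formula and monotonicity give $c_2>0$ such that

$$h(z)-h(y)\ge c_2x^2\qquad\text{if }x\le\delta,\ |z|\ge x/2,\ |y|\le x/4. \tag{2.11}$$

Consider the scales $x=2^{-i}\delta\ge\varepsilon^{1/3}$, $i\geq0$, and the events $E_x=\{x/2<\Xi_t\le x\}$. Let $F_x\subset E_x$ be the event that $Z_t$ and $Z_t^\circ$ have opposite signs and moduli at least $x/4$.

On $E_x\setminus F_x$, (2.10) and (2.11) give $x|Z_t-Z_t^\circ|\lesssim|h(Z_t)-h(Z_t^\circ)|$. Comparing both values of $h$ with $\hat h_{t,x}$, we see that this event contributes $\lesssim x^{-2}\cdot x\cdot\varepsilon x=\varepsilon$ to (2.8). There are $O(\log n)$ scales.

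We always have $P(F_x)\lesssim x$. If $x\ge w$, then on $F_x$ the test $\hat e_{t,x}$ is wrong for one of the two paths. Hence these events contribute

$$\lesssim\sum_x x^3\min\{1,(w/x)^4\}\lesssim w^3 .$$

The rest of $\{\Xi_t\le\delta\}$ lies in $\{\Xi_t\le\varepsilon^{1/3}\}$ and contributes $\lesssim\varepsilon$. This proves (2.8).

The first term of (2.9) is bounded by Lemma 2.2. For the second, let $\Omega_0$ be the event on which:

* $|h(Z_u)-h(Z_u^\circ)|<c_2\delta^2$ at all grid times $u\le t$;
* at these times, $\hat e_{u,\delta}$ gives the sign of each path whose modulus is in $[\delta/4,\delta]$;
* both paths oscillate by less than $\delta/4$ on intervals of length at most $1/n$.

Lemmas 2.2 and 2.3 with large $p$, the moments of the increments, and a union bound give $P(\Omega_0^c)\lesssim n^{-2}$.

We claim that on $\Omega_0$, at every grid time $u\le t$ with $\Xi_u>\delta/2$, the paths have the same sign and moduli above $\delta/4$. The assertion about the moduli follows from (2.11). The signs agree at $u=0$, and by the test they agree when $\Xi_u\le\delta$. If $u>0$ and $\Xi_u>\delta$, the claim applies by induction at the preceding grid time, and neither path can change sign in one step.

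The last argument also shows that $Z_tZ_t^\circ>0$ on $\Omega_0\cap\{\Xi_t>\delta\}$. There (2.10) reduces the second term of (2.9) to the first. By the Cauchy–Schwarz inequality, $\Omega_0^c$ contributes $\lesssim1/n$. $\square$

Since $\mathbb E(Z_t-\mathbb E(Z_t|\mathcal G^n_t))^2=\frac12\mathbb E(Z_t-Z_t^\circ)^2$, the upper bound of Theorem 2.1 follows. Letting $n\to\infty$ shows that $\mu_t$ is $\mathcal G_t$-measurable.

**Remark 2.5.** *The continuous filter is therefore $\delta_{\mu_t}$. It does not solve equation (2.2) of [13], although our model meets the hypotheses of Theorem 2.1 there. That equation would give $f(\mu_t)$ the quadratic variation rate $b_1^2f'(\mu_t)^2$, whereas the true rate is $\beta^2f'(\mu_t)^2$. We do not use that equation. See [2] for continuous filtering with signal dependent noise.*

## 3 Lower bounds by feedback coupling

The exact reflection $J(Z)$ has the same volatility path as $Z$, but its law is singular with respect to that of $Z$. We therefore follow it only approximately, using a feedback drift whose cost is measured by relative entropy. This use of feedback is borrowed from the asymptotic couplings of ergodic theory (cf. Hairer [5]). For a different lower bound, on a fixed parameter of the volatility of volatility, see Hoffmann [6].

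Start the model from a point $z$ in a fixed bounded set, and denote its law by $P_z$. Let $0=t_0<\dots<t_M=\ell\le1$ have steps $\Delta_j\le1/n$, and write $\Delta_jW=W_{t_{j+1}}-W_{t_j}$. Put $\bar Z(u)=z+B_u$ and $\bar Z_j=\bar Z(t_j)$. Given a sign $e$ and $\mathcal F_{t_j}$-measurable controls $\alpha_j$, define $\tilde Z_0=z$ and

$$\tilde Z_{j+1}=\tilde Z_j+b_1\frac{s(\bar Z_j)}{s(\tilde Z_j)}\Delta_jW^1+e\,b_2\Delta_jW^2+\alpha_j\Delta_j . \tag{3.1}$$

The cost of this coupling is

$$\mathcal K=\ell+\sum_{j<M}\mathbb E\big[(s(\bar Z_j)-s(\tilde Z_j))^2+\alpha_j^2\Delta_j\big].$$

**Lemma 3.1.** *For every Borel function $f$, every $d>0$ and every statistic $\hat f$ of the returns $(\Delta_jY)_{j<M}$,*

$$2P_z\big(|\hat f-f(Z_\ell)|\ge d\big)\ge P\big(|f(\bar Z_M)-f(\tilde Z_M)|\ge2d\big)-C\sqrt{\mathcal K}.$$

Proof: Put $y_j=s(\bar Z_j)\Delta_jW^1$. Let $\Pi,\bar\Pi,\tilde\Pi$ be the laws of the sequences $(\Delta_jY,Z_{t_{j+1}})$, $(y_j,\bar Z_{j+1})$ and $(y_j,\tilde Z_{j+1})$. We use the following bound on relative entropy:

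$$\mathrm{KL}\big(N(m,v)\,\|\,N(m',v')\big)\le\frac{(m-m')^2}{2v'}+\frac{(v-v')^2}{2vv'}. \tag{3.2}$$

To compare $\Pi$ with $\bar\Pi$, adjoin the whole signal path. By Girsanov's theorem, removing its drift costs $\lesssim\ell$. Write $W^1=b_1\beta^{-2}B+b_2\beta^{-1}B^\perp$, where $B^\perp$ is a standard Brownian motion independent of $B$. Given the signal path, the true returns are independent and normal, with means and variances

$$\int_{t_j}^{t_{j+1}}\Big[\big(\mu_u-\tfrac12h(Z_u)\big)du+\frac{b_1}{\beta^2}s(Z_u)\,dB_u\Big],\qquad \frac{b_2^2}{\beta^2}\int_{t_j}^{t_{j+1}}h(Z_u)\,du .$$

At the same path, the reference model has means $b_1\beta^{-2}s(Z_{t_j})\Delta_jZ$ and variances $b_2^2\beta^{-2}h(Z_{t_j})\Delta_j$. In $L^2(P_z)$ the means differ by $O(\Delta_j)$ and the variances by $O(\Delta_j^{3/2})$. All these variances are $\gtrsim\Delta_j$. So (3.2) gives $\mathrm{KL}(\Pi\|\bar\Pi)\lesssim\ell$.

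Under $\bar\Pi$, from a current state $\zeta$, the return $y_j$ has law $N(0,h(\zeta)\Delta_j)$. Given this return, the next state has law $N(\zeta+b_1y_j/s(\zeta),b_2^2\Delta_j)$. Conditionally on $\mathcal F_{t_j}$, the sequence (3.1) departs from this rule at $\zeta=\tilde Z_j$ in two ways: the variance of $y_j$ is $h(\bar Z_j)\Delta_j$, and the mean of the next state is shifted by $\alpha_j\Delta_j$. The chain rule, convexity of relative entropy, and (3.2) give

$$\mathrm{KL}(\tilde\Pi\|\bar\Pi)\le\sum_{j<M}\mathbb E\Big[\frac{2(s(\bar Z_j)-s(\tilde Z_j))^2}{s(0)^2}+\frac{\alpha_j^2\Delta_j}{2b_2^2}\Big]\lesssim\mathcal K .$$

The two coupled sequences have the same returns. Whenever $|f(\bar Z_M)-f(\tilde Z_M)|\ge2d$, the statistic $\hat f(y_0,\dots,y_{M-1})$ thus errs by at least $d$ for one of them. Pinsker's inequality transfers both error probabilities to $\Pi$. $\square$

We apply the lemma on an interval $[\varrho,t]$ cut by the grid, where $\varrho$ is a stopping time. Given $\mathcal F_\varrho$, every $\mathcal G^n_t$-measurable variable is a function of the returns over this partition. By the strong Markov property, Lemma 3.1 applies with $z=Z_\varrho$, $\ell=t-\varrho$ and $M\le n\ell+2$.

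In the next two lemmas, $t\in[T/2,T]$, $f$ is Borel, and $\hat f$ is any $\mathcal G^n_t$-measurable variable. Constants may also depend on the fixed positive numbers $A,\gamma,\delta$.

**Lemma 3.2.** *Let $I\subset[-Ax,Ax]$ be an interval of length $x\in[\varepsilon^{1/4},1]$ on which $|f(z)-f(y)|\ge\gamma|z-y|$. Then*

$$\mathbb E\big[(\hat f-f(Z_t))^2;\,Z_t\in I\big]\gtrsim\varepsilon .$$

Proof: Take $\ell=\varepsilon/x$ and $\varrho=t-\ell$. Then $\sqrt\ell\le\varepsilon^{1/8}x$ and $M\lesssim n\ell$. By (2.4), $Z_\varrho$ lies in the middle third of $I$ with probability $\gtrsim x$. Condition on $\mathcal F_\varrho$ on this event.

Choose $e=1$ and $\alpha_j=\kappa/\sqrt\ell$, with $\kappa\in(0,1]$ to be fixed. The gap $D_j=\tilde Z_j-\bar Z_j$ satisfies

$$D_j=\frac{\kappa t_j}{\sqrt\ell}+b_1\sum_{i<j}\Big(\frac{s(\bar Z_i)}{s(\tilde Z_i)}-1\Big)\Delta_iW^1 .$$

Let $D^*=\max_j\|D_j\|_4$, which is finite. By Burkholder's inequality the sum has $L^4$ norm $\lesssim\sqrt\ell\,D^*$. Hence $D^*\le2\kappa\sqrt\ell$ for large $n$, and $D_M\ge\kappa\sqrt\ell/2$ with probability $1-o(1)$. The points $\bar Z_M$, $\tilde Z_M$ and $Z_t$ each lie in $I$ with probability $1-o(1)$.

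By (2.2), $\|s(\bar Z_j)-s(\tilde Z_j)\|_2\lesssim xD^*$. Since $n\ell^2x^2=1$, we get $\mathcal K\lesssim\ell+\kappa^2$. Fix $\kappa$ so small that $C\sqrt{\mathcal K}\le1/4$ in Lemma 3.1 for large $n$. With conditional probability at least $1/4$, we then have both $Z_t\in I$ and $|\hat f-f(Z_t)|\ge\gamma\kappa\sqrt\ell/4$. The expectation is therefore $\gtrsim x\ell=\varepsilon$. $\square$

**Lemma 3.3.** *Suppose that $|f(z)-f(y)|\ge\gamma\min(|z|,|y|)$ whenever $-\delta\le y<0<z\le\delta$. If $w^3\ge\varepsilon\log n$, then*

$$\mathbb E(\hat f-f(Z_t))^2\gtrsim w^3 .$$

Proof: Put $\ell_0=\kappa w^2$, with $\kappa\in(0,1]$ to be fixed. Let $\varrho$ be the first zero of $Z$ after $t-\ell_0$. By (2.4),

$$P(\varrho\le t-\ell_0/2)\ge P\big(-\sqrt{\ell_0}\le Z_{t-\ell_0}<0<Z_{t-\ell_0/2}\big)\gtrsim\sqrt{\ell_0}. \tag{3.3}$$

Condition on $\mathcal F_\varrho$ on the event $\{\varrho\le t-\ell_0/2\}$. Then $z=0$, $\ell\in[\ell_0/2,\ell_0]$, and $M\le2n\ell$ for large $n$. Choose

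$$e=-1,\qquad D_j=\tilde Z_j-J(\bar Z_j),\qquad\alpha_j=-\lambda D_j,\qquad\lambda=w/\varepsilon .$$

Note that $D_0=0$, $\lambda\Delta_j\le1$ and $\lambda\ge\varepsilon^{-2/3}$. Itô's formula gives

$$D_{j+1}=(1-\lambda\Delta_j)D_j+\zeta_j-\frac{\beta^2}2\int_{t_j}^{t_{j+1}}J''(\bar Z(u))\,du, \tag{3.4}$$

with the martingale differences

$$\zeta_j=b_1\int_{t_j}^{t_{j+1}}\Big(\frac{s(\bar Z_j)}{s(\tilde Z_j)}-J'(\bar Z(u))\Big)dW^1_u-b_2\int_{t_j}^{t_{j+1}}\big(1+J'(\bar Z(u))\big)dW^2_u .$$

Since $s\circ J=s$, the ratio $s(\bar Z_j)/s(\tilde Z_j)$ is at most $1+C|D_j|$. Let $D^*=\max_j\|D_j\|_4<\infty$. By (2.3) and (2.1),

$$\|\zeta_j\|_4\lesssim\sqrt{\Delta_j}\,\big(|b_1|+w^{2k-1}+D^*\big)\lesssim\sqrt{\Delta_j}\,\big(\sqrt{\varepsilon/w^3}+D^*\big).$$

Solve the linear recursion (3.4). Its weights $\pi_{ij}=\prod_{i<l<j}(1-\lambda\Delta_l)$ lie in $[0,1]$, and telescoping gives $\sum_{i<j}\pi_{ij}\Delta_i\le1/\lambda$. Burkholder's inequality and the boundedness of $J''$ yield

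$$D^*\lesssim\lambda^{-1/2}\big(\sqrt{\varepsilon/w^3}+D^*\big)+\lambda^{-1}.$$

For large $n$, it follows that

$$D^*\lesssim\varepsilon/w^2\le w/\log n. \tag{3.5}$$

By (2.2), $\|s(J(\bar Z_j))-s(\tilde Z_j)\|_2\lesssim wD^*$. As $nw^2=\lambda^2$, we obtain

$$\mathcal K\lesssim\ell+(nw^2+\lambda^2)\,\ell\,(D^*)^2\lesssim\ell/w^2\le\kappa,$$

with constants independent of $\kappa$. Fix $\kappa$ so that $C\sqrt{\mathcal K}\le1/4$ in Lemma 3.1.

Now $\bar Z_M$ has law $N(0,\beta^2\ell)$, so $|\bar Z_M|\ge\beta\sqrt\ell/4$ with probability above $4/5$. By (3.5) and $J(z)=-z+O(z^2)$, the variable $(\tilde Z_M+\bar Z_M)/\sqrt\ell$ tends to zero in probability, uniformly. Thus, with probability at least $3/4$, the two endpoints have opposite signs and moduli in $[\beta\sqrt\ell/8,\delta]$.

Lemma 3.1 gives $|\hat f-f(Z_t)|\ge\gamma\beta\sqrt\ell/16$ with conditional probability at least $1/4$. Together with (3.3), this bounds the mean square error below by a multiple of $\ell_0^{3/2}\asymp w^3$. $\square$

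Suppose now that $f$ is nondecreasing on $[-\delta,\delta]$, where $\delta\le1$, and has slope at least $\gamma$ on one of the two halves of this interval. That half contains $\asymp\log n$ disjoint intervals $\pm(x,2x]$ with $x=2^{-i}\delta\ge\varepsilon^{1/4}$. Summing Lemma 3.2 over them gives the lower bound $\varepsilon\log n$. When $w^3$ is larger than this, Lemma 3.3 applies. Hence

$$\mathbb E(\hat f-f(Z_t))^2\gtrsim\Psi_n,\qquad T/2\le t\le T. \tag{3.6}$$

Taking $f(z)=z$ completes the proof of Theorem 2.1.

The same argument gives the exact order for piecewise monotone filtering in additive noise, the setting of [4]. In the generic case the order is $\varepsilon^{3/5}$.

**Theorem 3.4.** *Assume (A), (B) and $b_1=0$. Suppose that, in place of the prices, one observes $dO_t=\sigma(\mu_t)dt+\varepsilon\,dW^1_t$ with $O_0=0$. Then, as $\varepsilon\to0$,*

$$\int_0^T\mathbb E\big(\mu_t-\mathbb E(\mu_t|O_u,\,u\le t)\big)^2dt\asymp\varepsilon^{3/(4k+1)} .$$

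Proof: Put $n=\varepsilon^{-2}$; we never used that $n$ is an integer. When $b_1=0$, the observations enter the proof only through (2.6) and Lemma 3.1.

Take $H(u)=\tau^{-2}(O_{u+\tau}-O_u)^2$ and $\Gamma_i=\varepsilon\tau^{-1}(W^1_{u+(i+1)\tau}-W^1_{u+i\tau})$. We have

$$\tau^{-1}(O_{u+(i+1)\tau}-O_{u+i\tau})=s(Z_u)+s'(Z_u)A_i+\Gamma_i+\mathcal O(\tau).$$

Squaring gives (2.6) with $2s(Z_u)\Gamma_i$ as the noise term. These $\Gamma_i$ are again $\mathcal O(\nu^{-1/2})$, centered and mutually independent, and they are independent of $B$ and $\mathcal F_u$. So the upper bound is unchanged.

In Lemma 3.1, replace $y_j$ by the path on $[t_j,t_{j+1}]$ with differential $s(\bar Z_j)du+\varepsilon\,dW^1_u$. By Girsanov's theorem, freezing the signal in the observation costs

$$\frac n2\sum_j\int_{t_j}^{t_{j+1}}\mathbb E\big(s(Z_u)-s(Z_{t_j})\big)^2du\lesssim\ell .$$

The $j$-th observation term of $\mathrm{KL}(\tilde\Pi\|\bar\Pi)$ is at most $\frac12n\Delta_j\,\mathbb E(s(\bar Z_j)-s(\tilde Z_j))^2$, and $n\Delta_j\le1$. So Lemma 3.1 holds with the same $\mathcal K$. Finally, $\Psi_n\asymp\varepsilon^{3/(4k+1)}$ when $b_1=0$. $\square$

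## 4 Optimal strategy under sampled prices and logarithmic utility

For an admissible strategy, Itô's formula gives $\mathbb E\log X_T=\log X_0+\mathbb E\int_0^Tg(Z_t,\xi_t)\,dt$, where

$$g(z,\xi)=r+(\mu_*+z-r)\xi-(R-r)(\xi-1)^+-\tfrac12h(z)\xi^2 .$$

Maximizing this concave function of $\xi$ gives the three-case rule of [3] and [13, Theorem 3.2]:

$$\xi^*(z)=\operatorname{median}\{\theta^-(z),1,\theta^+(z)\},\qquad\theta^-(z)=\frac{\mu_*+z-R}{h(z)},\quad\theta^+(z)=\frac{\mu_*+z-r}{h(z)} .$$

These three functions are bounded and Lipschitz. By Theorem 2.1, the strategy $\xi^*(Z_t)$ is admissible, and hence optimal.

Likewise, let $m^n_t=\mathbb E(\mu_t|\mathcal G^n_t)$ and $v^n_t=\mathbb E(h(Z_t)|\mathcal G^n_t)$, chosen as Borel functions of $t$ and the observed prices. The bounded strategy

$$\xi^n_t=\operatorname{median}\Big\{\frac{m^n_t-R}{v^n_t},\,1,\,\frac{m^n_t-r}{v^n_t}\Big\}$$

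maximizes $\mathbb E(g(Z_t,\xi)|\mathcal G^n_t)$ over $\xi$. Therefore

$$L_n=\int_0^T\mathbb E\big[g(Z_t,\xi^*(Z_t))-g(Z_t,\xi^n_t)\big]dt. \tag{4.1}$$

**Lemma 4.1.** *With $Z^\circ_t$ the posterior draw of Section 2,*

$$L_n\gtrsim\int_0^T\mathbb E\big(\xi^n_t-\xi^*(Z_t)\big)^2dt, \tag{4.2}$$

$$L_n\lesssim\int_0^T\mathbb E\Big[(Z_t-Z^\circ_t)^2+\big(h(Z_t)-h(Z^\circ_t)\big)^2;\ \xi^*(Z_t)\ne\xi^*(Z^\circ_t)\Big]dt. \tag{4.3}$$

Proof: Strong concavity gives $g(z,\xi^*(z))-g(z,\xi)\ge\frac12h(0)(\xi-\xi^*(z))^2$, which proves (4.2).

By conditional independence, $\mathbb Eg(Z_t,\xi^n_t)\ge\mathbb Eg(Z_t,\xi^*(Z_t^\circ))$. Adding the nonnegative number $g(y,\xi^*(y))-g(y,\xi^*(z))$ to the left side below, we find

$$g(z,\xi^*(z))-g(z,\xi^*(y))\le\big(\xi^*(z)-\xi^*(y)\big)\Big[z-y-\tfrac12\big(h(z)-h(y)\big)\big(\xi^*(z)+\xi^*(y)\big)\Big].$$

Since $\xi^*$ is bounded and Lipschitz, (4.3) follows from (4.1). $\square$

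Put $\sigma_*=\sigma(\mu_*)$. There are two cases.

*Case 1:* $r<\mu_*-\sigma_*^2<R$. Then $\theta^-(0)<1<\theta^+(0)$, so $\xi^*=1$ on some interval $[-\delta,\delta]$. The event in (4.3) is contained in $\{\Xi_t>\delta\}$, and (2.9) gives $L_n\lesssim\varepsilon$.

At $z_r=r-\mu_*$ we have $\theta^+(z_r)=0$ and $(\theta^+)'(z_r)=1/h(z_r)>0$. Thus $\xi^*=\theta^+$ has slope bounded away from zero on a fixed interval around $z_r$. Lemma 3.2 on this interval and (4.2) give $L_n\gtrsim\varepsilon$.

*Case 2:* $\mu_*-\sigma_*^2\notin(r,R)$. Lemma 2.4 and (4.3) give $L_n\lesssim\Psi_n$.

Both $\theta^-$ and $\theta^+$ have derivative $\sigma_*^{-2}>0$ at zero, so $\xi^*$ is nondecreasing on some interval $[-\delta,\delta]$. If $\mu_*-\sigma_*^2\le r$, then $\xi^*=\theta^+$ on $[-\delta,0]$. If $\mu_*-\sigma_*^2\ge R$, then $\xi^*=\theta^-$ on $[0,\delta]$. For small $\delta$, (3.6) therefore applies to $f=\xi^*$, and (4.2) gives $L_n\gtrsim\Psi_n$.

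We have proved our main result.

**Theorem 4.2.** *In the model (1.1), assume (A) and (B), and let $r\le R$ be constant. Uniformly in $b_1\in[-1,1]$ and $n\ge n_0$,*

$$L_n\asymp\begin{cases}n^{-1/2}&\text{if } r<\mu_*-\sigma_*^2<R,\\[4pt] n^{-1/2}\log n+\min\big\{n^{-3/(8k+2)},\ b_1^{-2}n^{-1/2}\big\}&\text{otherwise.}\end{cases}$$

**Remark 4.3.** *(i) In Case 2 with $b_1=0$ and $k=1$, coming within $\eta$ of the continuous optimum requires a sampling frequency of order $\eta^{-10/3}$, whatever filter is used. The examples (1.2) make the exponent $3/(8k+2)$ arbitrarily small. So no single polynomial rate holds for all analytic volatilities that reveal the appreciation rate.*

*(ii) The spread changes the exponent. In Case 1, both candidates near $\mu_*$ call for putting all the wealth in the stock, so confusing them costs nothing. The filtering error still has order $\Psi_n$. Case 1 is empty when $R=r$.*

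*(iii) In Case 2, correlation begins to improve the order when $|b_1|$ exceeds $n^{-(2k-1)/(8k+2)}$. In the generic case this threshold is $n^{-1/10}$.*

*(iv) We have determined orders, not leading constants. The additional volatility factor and the state dependent $b_1,b_2$ allowed in [13] are not covered.*
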